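\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\etal}{\emph{et al.} }
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sel}{\operatorname{Sel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Committee Mechanism for Federated Learning with a Square-Root Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In committee-based federated learning, a group of clients replaces the server and uses its own gradients to judge the uploads of the others. The convergence theorem of Che \etal for this design has a non-vanishing error term and does not cover Byzantine clients. In this paper, we propose \textit{Projection Committee based Federated Learning} (PCFL), in which the committee estimates the projection of the true gradient onto the span of the uploads. PCFL tolerates a fraction $\delta<1/2$ of omniscient attackers among both the uploaders and the committee, and it carries nothing but the model between rounds. It converges at rate $O(1/(nT))$, where $n$ is the number of uploads per round, up to a floor that is the \emph{product} of two estimation errors. For isotropic sub-Gaussian gradients in dimension $d\geq n$ and a committee of size comparable to $n$, the floor has order $\delta\sqrt{d/n}$. Spectral aggregation rules give $\delta d/n$, and we prove that no distance-based rule does better in the worst case. We also prove that, short of exponentially many rounds, no rule based on inner-product scores can improve the factor $\sqrt{d/n}$. A variant of PCFL tolerates a Byzantine majority among the uploaders.
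\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{M}{uch} of the data that is useful for machine learning is held by devices and institutions that cannot share it. Federated Learning (FL) \cite{mcmahan} trains on such data in rounds: a few clients compute gradients at the current model, and a server combines them into an update. Two parties can corrupt this process. Byzantine clients may upload arbitrary vectors \cite{krum}, and the server itself may be dishonest.

Che \etal \cite{cmfl} address both threats with Committee Mechanism based Federated Learning (CMFL). A committee of clients scores each upload by its distance to the members' own gradients and averages a selected subset. For $L$-smooth and $\mu$-strongly convex losses, their main theorem states that
\begin{equation}\label{eq:cmfl}
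\E F(\w_T)-F^*\leq O\Big(\frac1T\Big)+\frac{8L\Gamma}{3\mu}\Big(\frac{\varphi_{max}}{\varphi_{min}}-1\Big),
\end{equation}
where $\Gamma$ measures heterogeneity and $\varphi_{max}/\varphi_{min}$ measures the skew of the selection. We call a term that does not decay with $T$ an \emph{error floor}. The bound \eqref{eq:cmfl} has a floor although every client is assumed honest.

Later work gives floors under attack. Let $V$ and $\Lambda$ bound the trace and the largest eigenvalue of the covariance of an honest gradient. The ratio $V/\Lambda$ can be as large as the dimension $d$. Suppose that a fraction $\delta$ of the $n$ uploads is corrupted and that, as in CMFL, no gradient is kept between rounds. Rules whose error is controlled by the total variance have a floor of order $\delta V/\mu$ \cite{nnm}. Spectral rules \cite{data,caf} reduce it to $\delta(\Lambda+V/n)/\mu$ for light-tailed gradients. This is still linear in $d$, because a round has far fewer uploads than the model has parameters. None of these rules needs a committee, so it is natural to ask whether the committee's own gradients are of any provable use.

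In this paper, we show that they are. The vector by which an aggregate departs from the mean of the honest uploads lies in the span of the uploads. It can therefore affect the expected descent only through the projection of the true gradient onto that span. A committee can estimate this projection from scalar scores, and the estimation problem has dimension $n$ rather than $d$. Adding a multiple of the estimate to the update replaces the square of the aggregation error by its product with the much smaller committee error. Our contributions are as follows:

\begin{itemize}
\item We propose PCFL and prove a last-iterate bound that allows Byzantine uploaders and Byzantine committee members (Theorem \ref{thm:main}). The floor is zero for $\delta=0$. For light tails, $V\geq n\Lambda$ and a committee of size at least proportional to $n$, it is $O(\delta\sqrt{\Lambda V/n}/\mu)$. With second moments only, it is $O(\sqrt{\Lambda V/n}/\mu)$.
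\item We show that a variant with constant step $1/L$ tolerates any number $f<n$ of Byzantine uploaders (Theorem \ref{thm:majority}).
\item We prove that every distance-based rule has a floor $\Omega(\delta V/(\mu n))$, on instances where the floor of PCFL tends to zero (Theorem \ref{thm:distance}).
\item We prove a lower bound $\Omega(\delta^{3/2}\sqrt{\Lambda V/n}/\mu)$ for every score-based rule (Theorem \ref{thm:score}). PCFL matches it for constant $\delta$. A large committee with exhaustive search matches it up to $\sqrt{\log(e/\delta)}$ (Proposition \ref{prop:tight}).
\end{itemize}

Section \ref{sec:related} reviews related work and Section \ref{sec:background} fixes the setting. Section \ref{sec:framework} describes PCFL, Section \ref{sec:analysis} states the results, and Section \ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

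Li \etal \cite{li} analyze federated averaging on heterogeneous data in terms of $\Gamma$. Cho \etal \cite{cho} extend the analysis to biased client selection and obtain a bound of the form \eqref{eq:cmfl}, which Che \etal \cite{cmfl} adapt to committees. These analyses do not include attackers.

Blanchard \etal \cite{krum} propose the distance-based rule Krum. Bucketing \cite{bucketing} and nearest neighbor mixing \cite{nnm} have squared error $O(\delta)$ times the total variance of the honest inputs. Shi \etal \cite{shi}, Gaucher \etal \cite{gaucher} and Ruan \etal \cite{ruan} study optimal rates, acceleration and tight floors for such rules. Spectral filters \cite{data,zhu,caf} replace the total variance by the top eigenvalue of the \emph{empirical} covariance. For $n$ Gaussian gradients this eigenvalue has order $\Lambda+V/n$. To our knowledge, $\delta(\Lambda+V/n)/\mu$ is the best previous floor for methods that keep no gradients between rounds.

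Smaller floors are known with additional resources. Client momentum removes the part due to sampling noise \cite{history}, but the same clients must return with their state. Pooling about $d/\delta$ gradients gives $\delta\Lambda/\mu$ \cite{dkp}, at a memory cost quadratic in $d$. Diakonikolas \etal \cite{streaming} reach the same accuracy in nearly linear memory. They use $\tilde O(d^2/\delta)$ samples per estimate and require the corrupted samples to be i.i.d.\ from a fixed distribution, which excludes our adversary.

Judging uploads on held-out data is an established idea. Zeno \cite{zeno}, ByGARS \cite{bygars} and FLTrust \cite{fltrust} use a trusted dataset. ByGARS is closest to our update, since it weights uploads by their inner products with a validation gradient. Holdout SGD \cite{holdout} lets an untrusted committee vote, and Giskard \cite{giskard} uses committees for private robust aggregation. We are not aware of a result in this line whose floor grows as $\sqrt d$.

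Two ideas from statistics are related to ours. An error that is a product of two errors obtained on separate samples is the theme of cross-fitting \cite{dml}. The scale $\delta\sqrt{d/n}$ appears as the squared radius in robust mean \emph{testing} \cite{narayanan,canonne}. Our selection routine is a variant of known spectral estimators \cite{caf,dkp}, and its analysis borrows Gaussian rounding from \cite{depersin}. We do not claim its error rate as new.

\section{Background}\label{sec:background}

\subsection{Federated Learning with a Committee}

A round of CMFL activates $n$ training clients and $C$ committee clients. Uploads are ranked by their mean squared distance to the committee gradients, and the $m$ nearest (Strategy I) or the $m$ farthest (Strategy II) are averaged.

The proof of \eqref{eq:cmfl} treats the selected stochastic gradients as unbiased, although the selection depends on them. Appendix \ref{app:counter} shows that \eqref{eq:cmfl} can fail for this reason. We therefore keep the architecture of CMFL and change its scoring, selection and election rules.

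\subsection{Problem Formulation}

The goal is to minimize $F=\sum_{k=1}^Kp_kF_k$ over $\R^d$, where $F_k$ is the loss of honest client $k$ and the weights $p_k$ sum to one. Write $F^*$ and $F_k^*$ for the minimum values, and $\Gamma=F^*-\sum_kp_kF_k^*$.

An \emph{honest gradient} at $\w$ is obtained by drawing client $k$ with probability $p_k$ and averaging $\tau$ independent unbiased mini-batch gradients of $F_k$ at $\w$. Thus a client spends its $\tau$ evaluations at the global model instead of taking local steps. An honest gradient has mean $\nabla F(\w)$. Its covariance $\Sigma(\w)$ includes both heterogeneity and sampling noise. For matrices, $\|\cdot\|$ is the spectral norm.

\section{Projection Committee based Federated Learning}\label{sec:framework}

\subsection{Framework of PCFL}\label{sec:round}

Round $t$ consists of four steps. Table \ref{tab:notation} lists the notation.

\begin{itemize}
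\item \textbf{Training.} Independent honest gradients $x_1^\circ,\dots,x_n^\circ$ are drawn at $\w_t$. The adversary replaces at most $f=\lfloor\delta n\rfloor$ of them. The resulting uploads are the columns of $X=[x_1,\dots,x_n]$.
\item \textbf{Election.} Once $X$ is fixed, the committee is drawn. Its members hold fresh independent honest gradients $z_1,\dots,z_C$ at $\w_t$.
\item \textbf{Scoring.} Each member announces one score per upload. The adversary replaces at most $\lfloor\delta C\rfloor$ of the $C$ score vectors.
\item \textbf{Aggregation.} The new model is computed from $X$ and the scores by a deterministic public rule.
\end{itemize}

Whenever it acts, the adversary knows the losses, the algorithm and everything drawn so far. It cannot foresee later draws. This includes a fixed Byzantine group that is sampled with probability $\delta/2$, outside an event of probability $e^{-\delta n/6}+e^{-\delta C/6}$ per round.

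\begin{table}[h]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{cl}
\toprule
Notation & Description\\
\midrule
$n$, $C$ & Numbers of training and committee clients\\
$\delta$ & Corrupted fraction in each group\\
$X$, $P$ & Uploads, orthogonal projector onto their span\\
$\Lambda$, $V$ & Bounds on the norm and the trace of $\Sigma$\\
$\varepsilon_b$, $\varepsilon_c$ & Training error, committee error\\
$\eta_t$, $\lambda_t$ & Learning rate, committee weight\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Committee Mechanism}

\subsubsection{Scoring System}

Member $c$ gives upload $j$ the score $\ip{x_j}{z_c}$, so its score vector is $s_c=X^\top z_c$. Every announced score vector is converted into
\begin{equation}\label{eq:pi}
\pi_c=X(X^\top X)^+s_c .
\end{equation}
This vector always lies in the span of the uploads, and it equals $Pz_c$ if the scores are honest. The distance scores of CMFL together with the single number $\|z_c\|^2$ determine $s_c$.

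\subsubsection{Selection Strategy}

One routine, $\Sel$, is applied both to the uploads and to the vectors $\pi_c$. Fix $\gamma>0$ with $\delta\leq\frac12-\gamma$. For inputs $u_1,\dots,u_N$, put
\[
b=\lfloor\delta N\rfloor,\quad q=\min\{b,\lfloor\gamma N\rfloor\},\quad m=N-b-q .
\]
Let $\mathcal W$ be the set of nonnegative $N\times N$ matrices whose row sums $a_i$ satisfy $\sum_ia_i=1$ and $a_i\leq1/m$, and whose entries satisfy $W_{ij}\leq a_i/m$. The routine minimizes the norm of
\[
D(W)=\sum_{i,j}W_{ij}(u_i-u_j)(u_i-u_j)^\top
\]
over $\mathcal W$ and returns $\sum_ia_iu_i$. This is a semidefinite program. Ties are broken by least Frobenius norm. For $b=0$ the routine returns the mean.

\subsubsection{Election Strategy}

The committee is drawn at random after the uploads are fixed. For example, the outgoing committee can collect the uploads and pass them to its successor. This order makes $P$ independent of the committee gradients without any secrecy.

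\subsubsection{Committee Consensus}

As in \cite{cmfl}, we assume a consensus layer that gives the honest members a common view of the uploads and scores. They then all compute the same model, and other clients accept the model reported by a majority of the committee.

\subsection{Training Algorithm}

Algorithm \ref{alg} summarizes the method. The weight $\lambda_t$ is typically much larger than one.

\begin{algorithm}
\caption{The training algorithm of PCFL}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\w_0$, $T$, $\delta$, $(\eta_t)$, $(\lambda_t)$
\FOR{$t=0$ to $T-1$}
\STATE Collect the uploads and set $\hat x=\Sel(x_1,\dots,x_n)$.
\STATE Draw the committee and collect $s_1,\dots,s_C$.
\STATE Compute \eqref{eq:pi} and set $\hat p=\Sel(\pi_1,\dots,\pi_C)$.
\STATE $\w_{t+1}=\w_t-\eta_t(\hat x+\lambda_t\hat p)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:analysis}

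\subsection{Convergence Analysis}

\subsubsection{Assumptions}

\begin{assumption}\label{A1}
(Objective). \textit{$F$ is $L$-smooth, and $\|\nabla F(\w)\|^2\geq2\mu(F(\w)-F^*)$ for all $\w$, where $0<\mu\leq L$.}
\end{assumption}

\begin{assumption}\label{A2}
(Second Moments). \textit{There are $\Lambda,V>0$ and $\beta\geq0$ such that, for all $\w$, $\|\Sigma(\w)\|\leq\Lambda\rho(\w)$ and $\tr\Sigma(\w)\leq V\rho(\w)$, where $\rho(\w)=1+\beta\|\nabla F(\w)\|^2$.}
\end{assumption}

\begin{assumption}\label{A3}
(Light Tails, optional). \textit{There is $\psi$ such that every honest gradient $x$ at every $\w$ satisfies $\E e^{\ip{u}{x-\nabla F(\w)}}\leq e^{\psi^2u^\top\Sigma(\w)u/2}$ for all $u$.}
\end{assumption}

The first two assumptions are weaker than those of \cite{cmfl}. Smoothness and strong convexity of each $F_k$ imply Assumption \ref{A1}. Assumption \ref{A2} is used only at the iterates, so the gradient bound $G^2$ of \cite{cmfl} gives it with $\Lambda=V=G^2$ and $\beta=0$. That bound can also be dropped. If the mini-batch variance is at most $\sigma^2$, then $\|\nabla F_k\|^2\leq2L(F_k-F_k^*)$ gives
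\begin{equation}\label{eq:gamma}
\tr\Sigma(\w)\leq\frac{\sigma^2}{\tau}+2L\Gamma+\frac L\mu\|\nabla F(\w)\|^2 .
\end{equation}
Hence any positive $\Lambda=V\geq\sigma^2/\tau+2L\Gamma$ works, with $\beta=L/(\mu V)$.

\subsubsection{Definition}

\begin{definition}\label{def:errors}
\textbf{(Training and Committee Errors).} \textit{Let
\[
\varepsilon_b^2=\delta\Lambda+\min\Big\{\delta,\frac1n\Big\}V,\qquad\varepsilon_c^2=\Big(\delta+\frac nC\Big)\Lambda .
\]
Under Assumption \ref{A3} we may instead take
\[
\varepsilon_b^2=\delta\Big(\Lambda+\frac Vn\Big),\qquad\varepsilon_c^2=\delta\Big(1+\frac nC\Big)\Lambda .
\]
In either case, let $\lambda_*=\varepsilon_b/\varepsilon_c$ if $\varepsilon_b>\varepsilon_c$ and $\lambda_*=0$ otherwise, and let}
\[
\Phi=\delta\Lambda+\varepsilon_b\min\{\varepsilon_b,\varepsilon_c\}.
\]
\end{definition}

The committee error does not involve $V$.

\subsubsection{Convergence Result and Analysis}

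Write $\Delta_t=\E F(\w_t)-F^*$. Constants denoted $c$ or $c_0$, or hidden in $O(\cdot)$ and $\lesssim$, depend only on $\gamma$, and on $\psi$ when Assumption \ref{A3} is used.

\begin{theorem}\label{thm:main}
(Convergence of PCFL). \textit{There is a constant $c_0$ with the following property. Suppose that Assumptions \ref{A1} and \ref{A2} hold, $\delta\leq\frac12-\gamma$ and $8c_0\beta\Phi\leq1$. Put $t_0=\frac{32L}{\mu}(\frac32+\frac{c_0\beta V}{n})$ and
\[
\eta_t=\frac4{\mu(t+t_0)},\qquad\lambda_t=\min\Big\{\lambda_*,\frac1{2L\eta_t}\Big\}.
\]
Then for every adversary and every $T\geq1$,}
\[
\Delta_T\leq\frac{t_0^2\Delta_0}{(T+t_0)^2}+\frac{16c_0LV}{\mu^2nT}+\frac{2c_0\Phi}{\mu}.
\]
\end{theorem}

The condition on $\beta\Phi$ is void if $\beta=0$ or $\delta=0$.

\textbf{Comparison with CMFL.} For $\delta=0$, PCFL is mini-batch SGD. The floor in \eqref{eq:cmfl} disappears, and by \eqref{eq:gamma} the leading term is the familiar $O(L(\sigma^2/\tau+L\Gamma)/(\mu^2nT))$. The content of the theorem is the case $\delta>0$, in which the speedup by $n$ is retained.

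\textbf{Effect of the committee on the floor.} Without the committee term, the same analysis gives the floor $\varepsilon_b^2/\mu$ of spectral aggregation. The theorem is never worse than this, up to constants. If $V\geq n\Lambda$ and $n=O(C)$, it is better by a factor of order $\sqrt{V/(n\Lambda)}$. Table \ref{tab:floors} shows the light-tailed case.

\begin{table}[h]
\caption{Floors times $\mu$ for Gaussian gradients, $V\geq n\Lambda$, $n=O(C)$}\label{tab:floors}
\centering
\begin{tabular}{ll}
\toprule
Method & Order\\
\midrule
Total-variance rules \cite{bucketing,nnm} & $\delta V$\\
Spectral rules \cite{data,caf} & $\delta V/n$\\
PCFL (Theorem \ref{thm:main}) & $\delta\sqrt{\Lambda V/n}$\\
Lower bound (Theorem \ref{thm:score}) & $\delta^{3/2}\sqrt{\Lambda V/n}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Effect of a Byzantine majority.} False uploads cannot remove the honest ones from the span. Therefore only the committee needs an honest majority.

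\begin{theorem}\label{thm:majority}
\textit{Let Assumptions \ref{A1} and \ref{A2} hold with $\beta=0$. Let the adversary replace up to $f<n$ uploads and a fraction $\delta\leq\frac12-\gamma$ of the score vectors. Put $\alpha=1-f/n$, $\mathcal V=\Lambda/\alpha+V/(\alpha^2n)$, $\varepsilon_c^2=(\delta+n/C)\Lambda$ and $t_0=8L/\mu$. Then the update $\w_{t+1}=\w_t-\hat p/L$ satisfies}
\[
\Delta_T\leq\frac{t_0^2\Delta_0}{(T+t_0)^2}+\frac{cL\mathcal V}{\mu^2T}+\frac c\mu\Big(\frac\Lambda\alpha+\varepsilon_c^2+\varepsilon_c\sqrt{\mathcal V}\Big).
\]
\end{theorem}

\subsection{Optimality Analysis}

\begin{definition}
\textbf{(Two Classes of Rules).} \textit{Consider updates $\w_{t+1}=\w_t-\eta_t\sum_ja_jx_j$, where the coefficients may use independent coins. The rule is \emph{distance-based} if $a$ is a probability vector determined by the within-round distances among uploads and committee gradients, in the rounds so far. It is \emph{score-based} if $a\in\R^n$ is any function of the matrices $X^\top X$ and the announced scores of the rounds so far.}
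\end{definition}

The first class contains both strategies of CMFL with a random committee, Krum, the geometric median, these two rules after nearest neighbor mixing, and the spectral filter of \cite{caf}. PCFL belongs to the second class.

\begin{theorem}\label{thm:distance}
\textit{Let $1\leq f<n$, $K\geq(n+C)^2$ and $d=K+f$. There are quadratic losses with $L=\mu$, $\beta=0$ and $\Lambda=V/K$, and an attack on $f$ uploads per round, such that every distance-based rule with deterministic $\eta_t\in[0,1/\mu]$ and $\sum_t\eta_t=\infty$ satisfies}
\[
\liminf_{T\to\infty}\Delta_T\geq\frac{fV}{8\mu n^2}.
\]
\end{theorem}

For $C\geq n$ and $f\leq(\frac12-\gamma)n$, the floor of PCFL on these instances is $O(V/(\mu\sqrt{nK}))$. It tends to zero as $K$ grows. The gain over distance-based rules is thus unbounded, and it is not an artifact of how those rules were analyzed.

\begin{theorem}\label{thm:score}
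\textit{Let $F(\w)=\frac\mu2\|\w-\w^*\|^2$ and let honest gradients be $\mathcal N(\nabla F(\w),\Lambda I_d)$, so that $V=d\Lambda$. Let $\delta\leq\frac12$, with $\delta n$ and $\delta C$ positive integers. Assume that $R=\frac1{20}\delta^{3/2}\sqrt{d/n}\geq4$ and $\|\nabla F(\w_0)\|^2\geq R\Lambda$. For every score-based rule there is an adversary such that, for each $T$,
\[
F(\w_T)-F^*\geq\frac{\delta^{3/2}}{160\mu}\sqrt{\frac{\Lambda V}n}
\]
except with probability at most}
\[
(T+1)\big(e^{-R/(32\delta^2)}+3e^{-n/2}+e^{-\delta C/6}\big).
\]
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:score} differ by a factor $\sqrt\delta$ when $n=O(C)$. For a large committee, the lower bound has the correct exponent.

\begin{proposition}\label{prop:tight}
\textit{Suppose that Assumption \ref{A3} holds, $V\geq n\Lambda$ and $C\geq n/\delta$. If $\hat p$ is computed by the exhaustive rule of Appendix \ref{app:tight}, then Theorem \ref{thm:main} holds with $\varepsilon_b^2=\delta(\Lambda+V/n)$ and $\varepsilon_c^2=\delta^2\log(e/\delta)\Lambda$. Hence}
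\[
\Phi\lesssim\delta\Lambda+\delta^{3/2}\sqrt{\log(e/\delta)\,\Lambda V/n}.
\]
\end{proposition}

\subsection{Complexity Analysis}

\subsubsection{Computation Complexity}
A member needs $O(nd)$ operations for its scores and $O(n^2d)$ for $X^\top X$. Both calls of $\Sel$ can be carried out in the coordinates of the span. They are semidefinite programs of size polynomial in $n$ and $C$ and independent of $d$.

\subsubsection{Communication Complexity}
As in CMFL, each member receives $n$ vectors and announces $n$ scalars. The additional cost is one handover of the $n$ uploads to the newly drawn committee.

\section{Conclusion}\label{sec:conclusion}

We have shown that the gradients of an untrusted committee reduce the dimension factor in the Byzantine error floor from $d/n$ to $\sqrt{d/n}$. Distance-based rules cannot achieve this, and score-based rules cannot improve it in fewer than exponentially many rounds.

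The results are theoretical, and they assume an honest majority in every committee. Our lower bounds do not cover rules that store gradients across rounds. The exact dependence on $\delta$ remains open for small committees and for polynomial-time rules.

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' AISTATS, 2017.
\bibitem{krum} P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, ``Machine learning with adversaries: Byzantine tolerant gradient descent,'' NeurIPS, 2017.
\bibitem{cmfl} C. Che, X. Li, C. Chen, X. He, and Z. Zheng, ``A decentralized federated learning framework via committee mechanism with convergence guarantee,'' arXiv:2108.00365.
\bibitem{nnm} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, ``Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity,'' AISTATS, 2023.
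\bibitem{data} D. Data and S. Diggavi, ``Byzantine-resilient SGD in high dimensions on heterogeneous data,'' ISIT, 2021.
\bibitem{caf} Y. Allouah, R. Guerraoui, and J. Stephan, ``Towards trustworthy federated learning with untrusted participants,'' ICML, 2025.
\bibitem{li} X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, ``On the convergence of FedAvg on non-IID data,'' ICLR, 2020.
\bibitem{cho} Y. J. Cho, J. Wang, and G. Joshi, ``Client selection in federated learning: Convergence analysis and power-of-choice selection strategies,'' arXiv:2010.01243.
\bibitem{bucketing} S. P. Karimireddy, L. He, and M. Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' ICLR, 2022.
\bibitem{shi} Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, ``Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity,'' arXiv:2503.16337.
\bibitem{gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx, ``From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity,'' arXiv:2602.03329.
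\bibitem{ruan} B. Ruan, X. Wang, and Y.-F. Liu, ``Byzantine-robust distributed SGD: A unified analysis and tight error bounds,'' arXiv:2604.10179.
\bibitem{zhu} B. Zhu \emph{et al.}, ``Byzantine-robust federated learning with optimal statistical rates,'' AISTATS, 2023.
\bibitem{history} S. P. Karimireddy, L. He, and M. Jaggi, ``Learning from history for Byzantine robust optimization,'' ICML, 2021.
\bibitem{dkp} I. Diakonikolas, D. M. Kane, and A. Pensia, ``Outlier robust mean estimation with subgaussian rates via stability,'' NeurIPS, 2020.
\bibitem{streaming} I. Diakonikolas, D. M. Kane, A. Pensia, and T. Pittas, ``Streaming algorithms for high-dimensional robust statistics,'' ICML, 2022.
\bibitem{zeno} C. Xie, S. Koyejo, and I. Gupta, ``Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance,'' ICML, 2019.
\bibitem{bygars} J. Regatti, H. Chen, and A. Gupta, ``ByGARS: Byzantine SGD with arbitrary number of attackers,'' arXiv preprint, 2020.
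\bibitem{fltrust} X. Cao, M. Fang, J. Liu, and N. Z. Gong, ``FLTrust: Byzantine-robust federated learning via trust bootstrapping,'' NDSS, 2021.
\bibitem{holdout} S. Azulay, L. Raz, A. Globerson, T. Koren, and Y. Afek, ``Holdout SGD: Byzantine tolerant federated learning,'' arXiv:2008.04612.
\bibitem{giskard} O. Touat, C. Sabater, M. Maouche, and S. Ben Mokhtar, ``Giskard: Byzantine robust and private aggregation for large-scale decentralized learning,'' arXiv:2606.19129.
\bibitem{dml} V. Chernozhukov \emph{et al.}, ``Double/debiased machine learning for treatment and structural parameters,'' \emph{Econometrics Journal}, 2018.
\bibitem{narayanan} S. Narayanan, ``Private high-dimensional hypothesis testing,'' COLT, 2022.
\bibitem{canonne} C. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan, ``The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination,'' FOCS, 2023.
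\bibitem{depersin} J. Depersin and G. Lecu\'e, ``Robust sub-Gaussian estimation of a mean vector in nearly linear time,'' \emph{Annals of Statistics}, 2022.
\bibitem{lt} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{kl} V. Koltchinskii and K. Lounici, ``Concentration inequalities and moment bounds for sample covariance operators,'' \emph{Bernoulli}, 2017.
\bibitem{hkz} D. Hsu, S. Kakade, and T. Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electronic Communications in Probability}, 2012.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, 2001.
\bibitem{scv} J. Steinhardt, M. Charikar, and G. Valiant, ``Resilience: A criterion for learning in the presence of arbitrary outliers,'' ITCS, 2018.
\end{thebibliography}

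\onecolumn
\appendices

\section{Proof of Theorem \ref{thm:main}}

\subsection{Definition and Lemma}

In Lemmas \ref{l1} and \ref{l2}, $u_1^\circ,\dots,u_N^\circ$ are i.i.d.\ vectors with mean $g$ and covariance $\Sigma$, where $\|\Sigma\|\leq\Lambda$ and $\tr\Sigma\leq V$. Put $y_i=u_i^\circ-g$ and $\hat\Sigma=\frac1N\sum_iy_iy_i^\top$. The vectors $u_1,\dots,u_N$ agree with the $u_i^\circ$ on a set $H$ of exactly $N-b$ indices, which may depend on the sample. We write $\bar u^\circ$ for the mean of all $u_i^\circ$ and $\bar u_H$ for the mean over $H$.

The appendices use four published facts.
\begin{itemize}
\item[(F1)] Let $\epsilon_i$ be independent signs, $h$ an $\ell$-Lipschitz function with $h(0)=0$, and $\mathcal T\subset\R^N$ bounded. Then $\E\sup_{t\in\mathcal T}|\sum_i\epsilon_ih(t_i)|^2\leq4\ell^2\,\E\sup_{t\in\mathcal T}|\sum_i\epsilon_it_i|^2$ \cite[Theorem 4.12]{lt}.
\item[(F2)] If the $y_i$ satisfy the inequality of Assumption \ref{A3}, then $\E\|\hat\Sigma\|\lesssim\Lambda+V/N$ \cite{kl}.
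\item[(F3)] If $\E e^{\ip uy}\leq e^{u^\top Mu/2}$ for all $u$, then $\Pr(\|y\|^2>2\tr M+3\|M\|t)\leq e^{-t}$ for all $t>0$ \cite{hkz}.
\item[(F4)] For $p\geq n$, the singular values of a $p\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}.
\end{itemize}

\begin{lemma}\label{l1}
\textbf{(Honest Subsets).} \textit{For $a>0$ let $Z_a=\sup_{\|v\|\leq1}\sum_i\min\{\ip v{y_i}^2,a|\ip v{y_i}|\}$. Then:
\begin{enumerate}
\item[(a)] $(\E Z_a^2)^{1/2}\leq N\Lambda+8a\sqrt{NV}$.
\item[(b)] $\|\sum_i\theta_iy_i\|\leq a\|\theta\|_1+Z_a/a$ for all $\theta\in[-1,1]^N$.
\item[(c)] For every $b<N$ and every fixed $v$, $\E\ip v{\bar u_H-\bar u^\circ}^2\leq\frac b{N-b}\Lambda\|v\|^2$.
\end{enumerate}}
\end{lemma}

\begin{lemma}\label{l2}
\textbf{(Selection Error).} \textit{Let $b=\lfloor\delta N\rfloor$ and $\delta\leq\frac12-\gamma$. The quantity
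$\E\|\Sel(u_1,\dots,u_N)-\bar u^\circ\|^2+\E\|\bar u_H-\bar u^\circ\|^2$
is zero if $b=0$. Otherwise it is at most a constant times $\frac bN\min\{\Lambda+V/b,\ \E\|\hat\Sigma\|\}$.}
\end{lemma}

\begin{lemma}\label{l3}
\textbf{(Committee Correction).} \textit{Condition on the history before round $t$, and let $g=\nabla F(\w_t)$ and $\rho=\rho(\w_t)$. For every fixed $\lambda\geq0$, the direction $A=\hat x+\lambda\hat p$ satisfies}
\begin{align}
\E\ip gA&\geq\tfrac12\|g\|^2+\tfrac34\lambda\,\E\|Pg\|^2-c\rho\Big(\delta\Lambda+\frac{\varepsilon_b^2+\lambda^2\varepsilon_c^2}{1+\lambda}\Big),\label{eq:first}\\
\E\|A\|^2&\leq3\|g\|^2+3\lambda^2\,\E\|Pg\|^2+c\rho\Big(\frac Vn+\varepsilon_b^2+\lambda^2\varepsilon_c^2+\lambda^2\frac{n\Lambda}C\Big).\label{eq:second}
\end{align}
\end{lemma}

\begin{lemma}\label{l4}
\textbf{(Recursion).} \textit{Let $t_0\geq3$, $B\geq0$, $\Delta\geq0$ and $D_0\leq\Delta$. If $D_{t+1}\leq(1-\frac2{t+t_0})D_t+\frac B{(t+t_0)^2}$ for all $t$, then $D_T\leq\frac{t_0^2\Delta}{(T+t_0)^2}+\frac BT$.}
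\end{lemma}

\subsection{Proof of Lemma}

\subsubsection{Proof of Lemma \ref{l1}}
The function $h(t)=\min\{t^2,a|t|\}$ is $2a$-Lipschitz, and $\sum_i\E h(\ip v{y_i})\leq N\Lambda$ for $\|v\|\leq1$. By symmetrization and (F1), the supremum of the centered sum has $L^2$ norm at most $8a(\E\|\sum_i\epsilon_iy_i\|^2)^{1/2}\leq8a\sqrt{NV}$. This proves (a). Part (b) follows from $|t|\leq a+h(t)/a$.

For (c), write $\bar u_H-\bar u^\circ=\sum_i(\frac{\mathbf 1\{i\in H\}}{N-b}-\frac1N)y_i$. The squared coefficients sum to $\frac b{N(N-b)}$ for every $H$. Apply the Cauchy--Schwarz inequality and take expectations. \hfill$\blacksquare$

\subsubsection{Proof of Lemma \ref{l2}}
The case $b=0$ is immediate. Let $b\geq1$ and $m'=m-b$. The definitions give
\[
m\geq N/2,\qquad m'\geq\gamma N,\qquad N-m'\leq3b,\qquad\gamma b\leq q+1\leq2b .
\]
Put $r_0=\sqrt{N\Lambda/b}$ and $Z=Z_{r_0}$. By Lemma \ref{l1}(a),
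\begin{equation}\label{eq:Z}
\E Z^2/r_0^2\lesssim bN\Lambda+NV .
\end{equation}
Let $W$ be the minimizer chosen by $\Sel$, with row sums $a_i$.

\emph{Step 1: the optimal value.} For $S\subseteq H$ with $|S|=m$, the matrix $W^S$ that equals $1/m^2$ on $S\times S$ and zero elsewhere is feasible. It satisfies $D(W^S)\preceq\frac2m\sum_{i\in S}y_iy_i^\top$. Hence $\|D(W)\|\leq4\|\hat\Sigma\|$.

For a second bound, put $r=\max\{r_0,5Z/((q+1)r_0)\}$. Every vector $v$ satisfies
\[
\sum_i\min\{\ip v{y_i}^2,r^2\}\leq(1+\|v\|^2)\frac r{r_0}Z .
\]
Fix $M\succeq0$ with $\tr M=1$, and average over $v\sim\mathcal N(0,M)$. A standard normal $\xi$ has $\E\min\{\xi^2,1\}\geq\frac12$, so
\[
\sum_i\min\{y_i^\top My_i,r^2\}\leq\frac{4rZ}{r_0}<(q+1)r^2 .
\]
Thus at most $q$ indices have $y_i^\top My_i\geq r^2$. Some $S\subseteq H$ of size $m$ avoids them, and then $\tr(MD(W^S))\leq2(q+1)r^2/m$. By the minimax theorem,
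\[
\|D(W)\|=\max_M\min_{W'\in\mathcal W}\tr(MD(W'))\leq2(q+1)r^2/m .
\]
With \eqref{eq:Z}, the two bounds give
\begin{equation}\label{eq:D}
\E\|D(W)\|\lesssim\min\{\Lambda+V/b,\ \E\|\hat\Sigma\|\}.
\end{equation}

\emph{Step 2: the corrupted inputs.} For $i\notin H$ with $a_i>0$, let $\omega_i=\sum_{j\in H}W_{ij}$. Then $\omega_i\geq a_im'/m$. Let $\tilde u_i=\sum_{j\in H}W_{ij}u_j/\omega_i$. For a unit vector $v$, Jensen's inequality gives
\[
a_i\ip v{u_i-\tilde u_i}^2\leq\frac m{m'}\sum_jW_{ij}\ip v{u_i-u_j}^2 .
\]
Since $\sum_{i\notin H}a_i\leq b/m$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:byz}
\Big\|\sum_{i\notin H}a_i(u_i-\tilde u_i)\Big\|^2\leq\frac b{m'}\|D(W)\| .
\end{equation}
Subtracting this sum from the output leaves a convex combination $\sum_{j\in H}\nu_ju_j^\circ$ with $\nu_j\leq\frac1m+\frac bm\cdot\frac1{m'}=\frac1{m'}$.

\emph{Step 3: the honest inputs.} Let $\nu$ be any probability vector with entries at most $1/m'$. This covers both the combination just obtained and $\bar u_H$. Put $\theta_j=m'(\nu_j-1/N)\in[-1,1]$. From $\nu_j-1/N\leq\nu_j(1-m'/N)$ and $\sum_j\theta_j=0$ we get $\|\theta\|_1\leq2(N-m')\leq6b$. The Cauchy--Schwarz inequality and Lemma \ref{l1}(b) give
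\[
\Big\|\sum_j\nu_ju_j^\circ-\bar u^\circ\Big\|=\frac1{m'}\Big\|\sum_j\theta_jy_j\Big\|\leq\frac1{m'}\min\Big\{\sqrt{6bN\|\hat\Sigma\|},\ 6br_0+Z/r_0\Big\}.
\]
Square this, take expectations using \eqref{eq:Z}, and combine with \eqref{eq:D} and \eqref{eq:byz}. \hfill$\blacksquare$

\subsubsection{Proof of Lemma \ref{l3}}
Let $H$ index $n-f$ unreplaced uploads, and let $\bar z$ be the mean of $z_1,\dots,z_C$. Define
\[
e=\hat x-\bar x_H,\qquad e'=\hat p-P\bar z,\qquad\xi=P(\bar z-g).
\]
Lemma \ref{l2} gives $\E\|e\|^2\lesssim\rho\varepsilon_b^2$ and $\E\|\hat x-g\|^2\lesssim\rho(\varepsilon_b^2+V/n)$. Here we use that $f\geq1$ implies $\delta\geq1/n$, and we use (F2) under Assumption \ref{A3}.

Given the uploads, the vectors $Pz_c$ are i.i.d.\ with mean $Pg$. Their covariance $P\Sigma(\w_t)P$ has norm at most $\rho\Lambda$ and rank at most $n$, so its trace is at most $n\rho\Lambda$. They also inherit Assumption \ref{A3} when it holds. Lemma \ref{l2} therefore gives $\E\|e'\|^2\lesssim\rho\varepsilon_c^2$. Moreover, $\E\xi=0$ and $\E\|\xi\|^2\leq\rho n\Lambda/C$.

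Both $e$ and $e'$ lie in the span of the uploads. Consequently,
\[
\E\ip gA=\|g\|^2+\E\ip g{\bar x_H-\bar x^\circ}+\lambda\,\E\|Pg\|^2+\E\ip{Pg}{e+\lambda e'}.
\]
By Lemma \ref{l1}(c), the second term is at least $-\|g\|\sqrt{2\delta\rho\Lambda}\geq-\frac14\|g\|^2-2\delta\rho\Lambda$. For the last term,
\[
\ip{Pg}{e+\lambda e'}\geq-\frac{1+\lambda}4\|Pg\|^2-\frac{\|e+\lambda e'\|^2}{1+\lambda}.
\]
Together with $\|Pg\|\leq\|g\|$, these bounds prove \eqref{eq:first}. Inequality \eqref{eq:second} follows from the three-term decomposition $A=g+\lambda Pg+[(\hat x-g)+\lambda(e'+\xi)]$. \hfill$\blacksquare$

\subsubsection{Proof of Lemma \ref{l4}}
With $s=t+t_0$, the hypothesis implies $s(s-1)D_{t+1}\leq(s-1)(s-2)D_t+B$. Summing over $t$ gives
\[
(T+t_0-1)(T+t_0-2)D_T\leq(t_0-1)(t_0-2)\Delta+BT,
\]
and the claim follows. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}

Definition \ref{def:errors} and the choice of $\lambda_t$ give
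\[
\frac{\varepsilon_b^2}{1+\lambda_t}\leq\Phi+2L\eta_t\varepsilon_b^2,\qquad
\frac{\lambda_t^2\varepsilon_c^2}{1+\lambda_t}\leq\lambda_*\varepsilon_c^2\leq\Phi,\qquad
\lambda_t^2\varepsilon_c^2\leq\varepsilon_b^2\leq\delta\Lambda+\frac Vn .
\]
We also have
\begin{equation}\label{eq:noise}
\lambda_*^2\,\frac{n\Lambda}C\leq\delta\Lambda+\frac{2V}n .
\end{equation}
In the first case of Definition \ref{def:errors}, this holds because $n\Lambda/C\leq\varepsilon_c^2$. In the second case, $\lambda_*>0$ forces $V/n>n\Lambda/C$, and the left side then equals $(\Lambda+\frac Vn)\frac n{n+C}\leq\frac{2V}n$.

Smoothness gives $F(\w_{t+1})\leq F(\w_t)-\eta_t\ip gA+\frac12L\eta_t^2\|A\|^2$. Insert Lemma \ref{l3} with $\lambda=\lambda_t$. The coefficient of $\E\|Pg\|^2$ is $-\frac34\eta_t\lambda_t+\frac32L\eta_t^2\lambda_t^2\leq0$, so this term can be dropped. Now use the bounds above, together with $L\eta_t\leq1$ and $\delta\Lambda\leq\Phi$. Conditionally on the history, we obtain
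\[
\E F(\w_{t+1})\leq F(\w_t)-\eta_t\Big(\frac12-\frac32L\eta_t\Big)\|g\|^2+c_0\big(1+\beta\|g\|^2\big)\Big(\eta_t\Phi+L\eta_t^2\frac Vn\Big).
\]
This inequality defines $c_0$, which does not depend on $t_0$.

By hypothesis $c_0\beta\Phi\leq\frac18$, and the choice of $t_0$ gives $L\eta_t(\frac32+c_0\beta V/n)\leq\frac18$. The total coefficient of $\|g\|^2$ is therefore at most $-\eta_t/4$. By Assumption \ref{A1},
\[
\Delta_{t+1}\leq\Big(1-\frac{\mu\eta_t}2\Big)\Delta_t+c_0\eta_t\Phi+c_0L\eta_t^2\frac Vn .
\]
Apply Lemma \ref{l4} to $D_t=\Delta_t-2c_0\Phi/\mu$ with $B=16c_0LV/(\mu^2n)$. \hfill$\blacksquare$

\section{Proofs of the Remaining Results}

\subsection{Proof of Theorem \ref{thm:majority}}

Condition on the history and use the notation of Lemma \ref{l3}. Since $\hat p$ lies in the span of the uploads, smoothness gives
\[
F(\w_{t+1})\leq F(\w_t)-\frac1{2L}\|Pg\|^2+\frac1{2L}\|\hat p-Pg\|^2 .
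\]
The bounds on $e'$ and $\xi$ do not depend on how many uploads are corrupted. They give $\E\|\hat p-Pg\|^2\lesssim\varepsilon_c^2$.

The vector $\bar x_H$ also lies in the span, so $\|Pg\|^2\geq2s\ip g{\bar x_H}-s^2\|\bar x_H\|^2$ for every $s$. Lemma \ref{l1}(c) gives $\E\ip g{\bar x_H}\geq\frac34\|g\|^2-\Lambda/\alpha$. Parts (a) and (b), with $a^2=\Lambda/\alpha$ and $\theta$ the indicator of $H$, give $\E\|\bar x_H\|^2\leq2\|g\|^2+O(\mathcal V)$. Hence, for a constant $c_1$ and every deterministic $s\in[0,\frac14]$,
\[
\Delta_{t+1}\leq\Big(1-\frac{s\mu}L\Big)\Delta_t+\frac{c_1}L\Big(\frac{s\Lambda}\alpha+s^2\mathcal V+\varepsilon_c^2\Big).
\]
Take $s=\max\{s_*,\sigma_t\}$, where $s_*=\min\{\frac14,\varepsilon_c/\sqrt{\mathcal V}\}$ and $\sigma_t=\frac{2L}{\mu(t+t_0)}\leq\frac14$. Then $s^2\leq ss_*+\sigma_t^2$ and $\varepsilon_c^2\leq s\varepsilon_c^2/s_*$. Put
\[
\Theta=\frac{c_1}\mu\Big(\frac\Lambda\alpha+s_*\mathcal V+\frac{\varepsilon_c^2}{s_*}\Big)\lesssim\frac1\mu\Big(\frac\Lambda\alpha+\varepsilon_c^2+\varepsilon_c\sqrt{\mathcal V}\Big).
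\]
The sequence $D_t=\max\{\Delta_t-\Theta,0\}$ satisfies the hypothesis of Lemma \ref{l4} with $B=4c_1L\mathcal V/\mu^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:distance}}

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Take $p_k=1/K$ and $F_k(\w)=\frac\mu2\|\w\|^2-\sqrt V\ip{\mathbf e_k}\w$, with exact local gradients. Then $\tr\Sigma\leq V$ and $\|\Sigma\|\leq V/K$. In each round, the adversary chooses a uniformly random set $B$ of $f$ slots. It fills them with the vectors $\mu\w_t-\sqrt V\mathbf e_{K+i}$, $i=1,\dots,f$.

With probability at least $\frac12$, the other $n+C-f$ sampled clients are distinct. This event is independent of $B$ and of the past. On it, all pairwise distances equal $\sqrt{2V}$. The weights $a$ are then independent of $B$, and $\sum_{j\in B}a_j$ has mean $f/n$. Off the event, this sum is nonnegative. For the unit vector $v=f^{-1/2}\sum_i\mathbf e_{K+i}$, it follows that
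\[
\E\ip v{\w_{t+1}}\geq(1-\mu\eta_t)\,\E\ip v{\w_t}+\eta_t\frac{\sqrt{fV}}{2n}.
\]
Therefore $\liminf_t\E\ip v{\w_t}\geq\sqrt{fV}/(2\mu n)$. The minimizer of $F$ is orthogonal to $v$, so $\Delta_t\geq\frac\mu2(\E\ip v{\w_t})^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:score}}

Rescale so that $\Lambda=1$. Absorb $\mu\eta_t$ into $a$, so that a round maps the gradient $g$ to $g-Xa$. Let $r=\|g\|^2$, let $r'$ be its value after the round, and put $\omega=1/(8\delta^2)$. With $\epsilon=\delta/(20\sqrt R)\leq1/80$, the definition of $R$ reads $nR/d=\delta\epsilon^2$. In particular, $d\geq16nR\geq64n$.

Write the uncorrupted uploads as $X^\circ=vh^\top+Y$. Here $v$ is a unit vector with $g=\sqrt r\,v$, the columns of $Y$ are standard Gaussian in $v^\perp$, and $h\sim\mathcal N(\sqrt r\,\mathbf 1,I_n)$. Let $E_1$ be the event that the singular values of $Y$ lie in $[\frac12\sqrt d,\frac32\sqrt d]$ and $\|h\|\leq\sqrt n(\sqrt r+2)$. By (F4) and Gaussian concentration, $\Pr(E_1)\geq1-3e^{-n/2}$. On $E_1$ we have $\|h\|^2\leq4n\max\{r,R\}$. We assume $E_1$ in both cases below.

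\emph{Case $r>R$.} The adversary does nothing. For every $a$,
\begin{equation}\label{eq:outside}
r'\geq(\sqrt r-\ip ha)^2+\frac d4\|a\|^2\geq\frac r{1+4\|h\|^2/d}\geq\frac r{1+16nr/d}\geq\frac R2 .
\end{equation}

\emph{Case $r\leq R$.} The adversary rotates some uploads so that the expected step is orthogonal to $g$, and then removes the trace of $g$ from the scores. Now $\|h\|^2\leq d/4$, so the singular values of $X^\circ$ lie in $[\frac12\sqrt d,2\sqrt d]$. The projector $P^\circ$ onto its column span satisfies
\[
\|P^\circ g\|\leq2\|g\|\|h\|/\sqrt d\leq4\sqrt\delta\,\epsilon\|g\| .
\]
Let $\mathsf G=X^{\circ\top}X^\circ$. Call $C$ independent $\mathcal N(0,\mathsf G)$ vectors \emph{null scores}. Let $a$ be the output of the rule on the actual past, the matrix $\mathsf G$ and null scores. Define
\[
\bar a=\E\big[a\,\mathbf 1\{a^\top\mathsf Ga\leq4\delta^2\}\big],
\]
where the expectation is over the null scores and the fresh coins of the rule. The adversary can compute $\bar a$ before the committee is drawn.

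\emph{The uploads.} We construct $X$, differing from $X^\circ$ in at most $\delta n$ columns, such that
\begin{equation}\label{eq:attack}
X^\top X=\mathsf G,\qquad\ip g{X\bar a}=0,\qquad\|Pg\|\leq\delta .
\end{equation}
If $\bar a=0$, take $X=X^\circ$. Otherwise let $B$ index the $\delta n$ largest values of $|\bar a_j|$, and let $P_H$ project onto the span of the other columns. Put $u=X^\circ\bar a$ and $u_\perp=(I-P_H)u$. The singular value bounds give
\[
\|u_\perp\|\geq\tfrac12\sqrt d\,\|\bar a_B\|\geq\tfrac12\sqrt{\delta d}\,\|\bar a\|\geq\tfrac14\sqrt\delta\,\|u\| .
\]
Hence $\theta=-\ip{P_Hu}g/\|u_\perp\|$ satisfies $|\theta|\leq16\epsilon\|g\|\leq\|(I-P_H)g\|$. We can therefore choose a unit vector $e$ with $P_He=0$ and $\ip eg=\theta$.

Let $O$ be a linear isometry from the span of $X^\circ$ into $\R^d$ with three properties. It fixes the range of $P_H$, it maps $u_\perp$ to $\|u_\perp\|e$, and it maps the remaining $\delta n-1$ orthogonal directions into $g^\perp$. Such a map exists because $d\geq n+2$. Take $X=OX^\circ$. The first two parts of \eqref{eq:attack} hold by construction. The third follows from $\|Pg\|\leq\|P^\circ g\|+|\theta|\leq20\epsilon\sqrt R=\delta$.

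\emph{The scores.} An honest score vector has law $\mathcal N(X^\top g,\mathsf G)$. By Pinsker's inequality, its total variation distance from $\mathcal N(0,\mathsf G)$ is at most $\|Pg\|/2\leq\delta/2$. The adversary couples each score vector maximally, and independently, with a null one. Let $E_2$ be the event that at most $\delta C$ pairs differ. By Chernoff's bound, $\Pr(E_2)\geq1-e^{-\delta C/6}$. On $E_2$ the adversary substitutes the null scores, and the rule outputs $a$.

\emph{The potential.} Put $\zeta=2\omega\ip g{Xa}$. On $E_2$ we have $-\omega(r'-r)=\zeta-\omega\|Xa\|^2$. By \eqref{eq:attack}, $|\zeta|\leq2\omega\delta\|Xa\|$. If $\|Xa\|>2\delta$, then $\zeta-\omega\|Xa\|^2\leq0$. If $\|Xa\|\leq2\delta$, then $|\zeta|\leq\frac12$ and $\zeta^2\leq\omega\|Xa\|^2$, so $e^{\zeta-\omega\|Xa\|^2}\leq e^{\zeta-\zeta^2}\leq1+\zeta$. Averaging over the null scores and the coins,
\begin{equation}\label{eq:inside}
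\E\big[e^{-\omega(r'-r)}\mathbf 1_{E_2}\big]\leq1+\E\big[\zeta\,\mathbf 1\{\|Xa\|\leq2\delta\}\big]=1+2\omega\ip g{X\bar a}=1 .
\end{equation}

\emph{Conclusion.} Let $r_t$ be the value of $r$ at $\w_t$. Let $\mathcal G_t$ be the event that none of the events $E_1,E_2$ required in the first $t$ rounds fails. By \eqref{eq:outside} and \eqref{eq:inside},
\[
\E[e^{-\omega r_{t+1}}\mathbf 1_{\mathcal G_{t+1}}]\leq\E[e^{-\omega r_t}\mathbf 1_{\mathcal G_t}]+e^{-\omega R/2}.
\]
Since $r_0\geq R$, Markov's inequality gives $\Pr(r_T\leq R/4,\ \mathcal G_T)\leq(T+1)e^{-\omega R/4}$. Also, $\mathcal G_T$ fails with probability at most $T(3e^{-n/2}+e^{-\delta C/6})$. In the original units, $r_T>R/4$ means $F(\w_T)-F^*>\Lambda R/(8\mu)$, which is the stated bound. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:tight}}\label{app:tight}

We use the resilience estimator of Steinhardt \etal \cite{scv}, in the notation of Lemma \ref{l2}. For a set $S$ of $N-b$ indices, let
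\[
\varrho(S)=\max\{\|\bar u_{S'}-\bar u_S\|:S'\subseteq S,\ |S'|\geq N-2b\}.
\]
The exhaustive rule returns $\bar u_S$ for a set $S$ that minimizes $\varrho$. Taking $S'=S\cap H$ shows that $\|\bar u_S-\bar u_H\|\leq2\varrho(H)$.

Let $Q=\max_{|J|\leq2b}\|\sum_{j\in J}y_j\|$. If $S'\subseteq H$ has complement $J$ of size at most $2b$, then $\bar u_{S'}-\bar u^\circ=(|J|\bar y-\sum_{j\in J}y_j)/|S'|$, where $\bar y=\bar u^\circ-g$. The vector $|J|\bar y$ is an average of sums over sets of size $|J|$. Hence $\|\bar u_{S'}-\bar u^\circ\|\leq Q/(\gamma N)$, and so $\|\bar u_S-\bar u^\circ\|\lesssim Q/N$. Fact (F3) and a union bound over at most $(eN/2b)^{2b}$ sets give $\E Q^2\lesssim bV+b^2\Lambda\log(eN/b)$.

Apply this to the vectors $Pz_c$, with $N=C\geq n/\delta$, norm bound $\rho\Lambda$ and trace bound $n\rho\Lambda$. The result is $\E\|e'\|^2\lesssim\rho\delta^2\log(e/\delta)\Lambda$, so Lemma \ref{l3} holds with the new $\varepsilon_c$. Inequality \eqref{eq:noise} also holds, because $\lambda_*^2n\Lambda/C\leq\varepsilon_b^2/\delta\leq2V/n$. The rest of the proof of Theorem \ref{thm:main} is unchanged. \hfill$\blacksquare$

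\section{Selection Bias in CMFL}\label{app:counter}

Consider Strategy I with $2\leq m<n$, one gradient per client evaluated at the global model, and the learning rate of \cite{cmfl}. On $\R^{K+1}$, with basis $\mathbf e_0,\dots,\mathbf e_K$, take equal weights and $F_k(\w)=\frac12\|\w-\epsilon\mathbf e_k\|^2$. Let the gradient noise be $(\xi-p)\mathbf e_0$, where $\xi$ is Bernoulli with mean $p=(n+C)^{-2}$. The iterates stay bounded, and the assumptions of \cite{cmfl} hold.

If at most one active client has $\xi=1$, then Strategy I selects only clients with $\xi=0$. Two or more have $\xi=1$ with probability at most $p/2$. The selected noise therefore has conditional mean at most $-p/2$ along $\mathbf e_0$. It follows that $\liminf_t\E\ip{\mathbf e_0}{\w_t}\geq p/2$ and $\liminf_t\Delta_t\geq p^2/8$, for every $\epsilon>0$.

On the other hand, $\Gamma\leq\epsilon^2/2$. Here the skew of \cite{cmfl} is $\varphi(S,\w)=\frac1m\sum_{k\in S}F_k(\w)/F(\w)$. It is bounded above and away from zero, and by scaling its extreme values do not depend on $\epsilon$. The floor in \eqref{eq:cmfl} is thus $O(\epsilon^2)$, which is below $p^2/8$ for small $\epsilon$.

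\end{document}
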